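# The Optimal Depth of Linear Computation Coding at High Accuracy

Claude

*Autonomous unpublished manuscript*

**Abstract.** Linear computation coding approximates an $N\times K$ matrix by a product of $K\times K$ wiring matrices with at most two signed powers of two per column. We determine how many factors are needed for $q$ bits of accuracy.

Let $N<K$, let $q\to\infty$ with $\log K=o(\sqrt q)$, and limit shifts to $3q$ positions. For Gaussian or uniform random targets, the minimum is $(1+o(1))Nq/\log_2(Kq)$ with probability tending to one. In this regime, the aspect ratio does not affect the cost per matrix entry. At fixed size, the distortion falls faster than exponentially in the number of factors.

The condition $N<K$ cannot be dropped. Almost every square matrix of fixed size needs $\Theta(q)$ factors, even with unlimited shifts.

## I. Motivation

Dedicated hardware can multiply a fixed matrix with a vector by additions and shifts alone. Müller, Gäde, and Bereyhi [1] arrange this computation as a product of sparse wiring matrices. In their best-performing design, every factor is a layer of $K$ parallel adders. The number of factors therefore determines both chip area and latency.

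Three findings describe the greedy algorithm of [1]. The distortion decays exponentially in the number of factors. An accuracy of $q$ bits costs roughly $(2+q)/\log_2K$ additions per entry. The method works well if $N$ is of order $\log K$, a scaling that [1] considers fundamental.

We ask which of these findings persist when the factors are chosen optimally. Our answers are as follows.

1. For $N<K$, $\log K=o(\sqrt q)$, and shifts of up to $3q$ positions, the optimal number of factors for a random target is asymptotic to $Nq/\log_2(Kq)$. This holds even for $K=N+1$.
2. For fixed $N<K$ and almost every target, the least distortion with $L$ factors and shifts of up to $L\log_2^2L$ positions is $L^{-(2+o(1))L/N}$.
3. For fixed $N=K\ge2$ and almost every target, the decay is only exponential, whatever shifts are allowed.
4. For fixed accuracy, logarithmic aspect ratio, and shifts of $K^{o(1)}$ positions, the cost formula of [1] for random targets can be improved asymptotically only in the constant of its numerator.

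The constructions are asymptotic. We claim no savings at 16 bits.

Section II defines the problem and Section III reviews earlier work. Section IV presents two algorithms. Section V analyzes them and proves the lower bounds. Section VI lists what remains open.

Logarithms are binary. The unit vectors of $\mathbb R^K$ are $u_1,\dots,u_K$, and $[n]=\{1,\dots,n\}$. We write $\|\cdot\|$ for the maximum absolute column sum and $\|\cdot\|_{\rm F}$ for the Frobenius norm. IID means independent and identically distributed.

## II. Depth of a Linear Computation Code

**Definition 1:** A *wiring matrix* is a $K\times K$ matrix with at most two nonzero entries per column, each of the form $\pm2^e$ with $e\in\mathbb Z$. It has *shift range* $E$ if all these exponents satisfy $|e|\le E$.

**Definition 2:** Let $\mathbf T\in\mathbb R^{N\times K}$ with $N\le K$, let $q$ be a positive integer, and let $\mathbf B_0=[\mathbf I_N\ \mathbf 0]$. The *depth* $L_E(\mathbf T,q)$ is the least $L$ for which wiring matrices of shift range $E$ exist with

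$$\frac1{NK}\|\mathbf T-\mathbf B_0\mathbf W_1\cdots\mathbf W_L\|_{\rm F}^2\le4^{-q}.\tag{1}$$

The left side of (1) is the distortion. This is the architecture of [1, Table I], with the two factors of the self-designing codebook included in $L$. It needs at most $L/N$ additions per matrix entry.

## III. State of the Art

### A. Scalar Linear Functions

Multiplication by a $q$-bit constant takes $O(q/\log q)$ additions if shifts are free [4]. Lefèvre [5] gave counting lower bounds under a restriction on the shifts. Our lower bound for $N<K$ is of the same kind.

Yao's method [6] groups equal digits and pays only once for each digit value. Both of our algorithms use this idea. These earlier methods do not address a layered circuit in which the $K$ outputs are the only storage and nearly all adders must be useful in every layer.

### B. Multidimensional Linear Functions

Shared tables of partial results underlie the mailman algorithm [8] and Pippenger's bounds for circuits of unrestricted width [7]. For the architecture (1), improved searches are studied numerically in [2] and [3]. Reference [3] reports convergence problems for small matrices and recommends slicing nearly square ones. We know of no earlier determination of the optimal depth, or proof of faster than exponential decay, for this architecture.

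The closest depth results concern the binary field, where there is no accuracy parameter. Jiang et al. [9] compute any invertible $n\times n$ matrix in place in depth $O(n/\log n)$, balancing the load with a random mask. A mask of low rank is used in the sharp depth bound for Clifford circuits in [10]. Our dither serves the same purpose.

We also borrow occupied registers in the manner of Ben-Or and Cleve [11], and we order rows by the method of Shah and Urschel [12].

## IV. Proposed Algorithms

Multiplication by a wiring matrix from the right updates the columns $c_1,\dots,c_K$ of the current product simultaneously. We call this a *step*. An update $c_k\leftarrow c_k+xc_j$ with $j\ne k$ is a *shear*.

### A. Elementary Operations

**Lemma 1:** Let $K\ge2$, and let $b$ be a positive integer. The following are possible with shift range $b$.

(a) Nine steps multiply every column by its own factor from $\{1\}\cup\{1\pm2^{-e}:1\le e\le b\}$.

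(b) If $2^{-b}\le|v|\le2^b$, then $O(b)$ steps multiply one column by $v$, up to relative error $2^{-b}$.

(c) If $|x|\le2^b$, then $O(b)$ steps perform a shear with coefficient within $2^{-b}$ of $x$.

The proof is in the appendix. Every invertible matrix is a product of shears and scalings. Hence a fixed invertible matrix is realized within $O(2^{-b})$ by $O(b)$ steps.

### B. Matrices of Fixed Size

Let $\mathbf T$ have rank $N<K$. We first build a product with many empty slots. Each slot applies its own gain to a power of two placed there. The choice of slot then conveys about $\log q$ bits.

#### 1) Slots

Let $h=\lceil\log q\rceil$, and let $\beta$ be the largest power of two not exceeding $q/h^8$. Set

$$\ell=h^2,\qquad H=h\beta,\qquad \rho=\left\lceil\frac q{(\ell-5)\log\beta}\right\rceil,\qquad g_0=\sum_{i=1}^{\ell}\beta^{-i}.$$

The *gains* are $g_0$ and the integers $1,\dots,H+2\beta$. For large $q$, they all lie in $[1/q,q]$.

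For $p\in[N]$ and a gain $g$, let $\mathbf G_{p,g}$ be the identity with column $p$ replaced by $gu_p$ and column $K$ replaced by $u_K+g^2u_p$. Its inverse differs from the identity only in row $p$, which is $u_p^{\mathsf T}/g-gu_K^{\mathsf T}$.

Put $j(p,k)=p$ for $k\ne p$, and $j(p,p)=K$. Since $\mathbf B_0u_K=0$,

$$\mathbf B_0\mathbf G_{p,g}\,u_{j(p,k)}u_k^{\mathsf T}\,\mathbf G_{p,g}^{-1}=
\begin{cases}g\,\mathbf B_0u_pu_k^{\mathsf T},&k\ne p,\\ g\,\mathbf B_0u_pu_p^{\mathsf T}-g^3\,\mathbf B_0u_pu_K^{\mathsf T},&k=p.\end{cases}\tag{2}$$

Complete $\mathbf T$ to an invertible matrix $\mathbf A$ with $\mathbf B_0\mathbf A=\mathbf T$. Lemma 1 with $b=3\ell\log\beta$ gives approximations $\hat{\mathbf A}$, $\hat{\mathbf G}_{p,g}$, and $\check{\mathbf G}_{p,g}$ of $\mathbf A$, $\mathbf G_{p,g}$, and $\mathbf G_{p,g}^{-1}$. Each takes $O(h^3)$ steps and has error at most $q^{O(1)}\beta^{-3\ell}$.

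The code is

$$\hat{\mathbf T}=\mathbf B_0\prod_{p,g}\Big[\hat{\mathbf G}_{p,g}\prod_{t=1}^{s_g}(\mathbf I+\mathbf X_{p,g,t})\;\check{\mathbf G}_{p,g}\Big]\;\hat{\mathbf A},\tag{3}$$

with the brackets in any fixed order. Here $s_{g_0}=\rho h$, and $s_g=\lceil(1+1/h)\ell\rho/H\rceil$ for the integer gains.

Entry $(j(p,k),k)$ of $\mathbf X_{p,g,t}$ is a *slot of type* $(p,g,k)$. It is initially zero and may receive one signed power of two. All other entries stay zero. Thus $\mathbf I+\mathbf X_{p,g,t}$ is a wiring matrix.

#### 2) Dithered digits

A number $z$ is *encoded at $(p,k)$ with scale $\tau$*, where $\tau\ge|z|$ is a power of two, as follows.

1. Find integers $|z_i|\le\beta$ with $|z-\tau\sum_{i=1}^\ell z_i\beta^{-i}|\le\tau\beta^{-\ell}$.
2. Draw a fresh dither $d$ uniformly from $\{\beta+1,\dots,\beta+H\}$.
3. For each $i$, put $\tau\beta^{-i}$ into an empty slot of type $(p,z_i+d,k)$.
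4. For each term $2^a$ of the binary expansion of $d$, put $-\tau2^a$ into an empty slot of type $(p,g_0,k)$.

The inserted values $x$, weighted by their gains $g$, sum to

$$\sum xg=\tau\sum_i(z_i+d)\beta^{-i}-\tau dg_0=\tau\sum_iz_i\beta^{-i}.\tag{4}$$

The dither spreads the requests over the gains. It is shared by $h^2$ digits and removed with at most $h$ slots.

#### 3) Successive refinement

Define the residual $\boldsymbol\Delta=(\mathbf T-\hat{\mathbf T})\mathbf A^{-1}$ and the scales $\sigma_r=\beta^{-2\ell-(\ell-5)r}$. In round $r=0,\dots,\rho-1$, compute $\boldsymbol\Delta$ once and do the following for every $p\in[N]$.

1. For each $k<K$, encode $\Delta_{pk}$ at $(p,k)$ with scale $\sigma_r$.
2. Let $w_p=\sum xg^3$, summed over the values just inserted for $k=p$. Encode $\Delta_{pK}+w_p$ at $(p,K)$ with scale $\beta^4\sigma_r$.

The term $w_p$ cancels the side effect in the second line of (2). The algorithm fails if it runs out of slots of some type.

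### C. Matrices of Growing Size

Now let $K\to\infty$ and $\log K=o(\sqrt q)$. We gain another $\log K$ bits per addition by storing a table on top of occupied columns.

Put $\mu=\log(Kq)$ and $b=q+\lceil\sqrt q\rceil$. Choose an integer $m\to\infty$ with

$$m^2\le\min\{K,\ \log q,\ q/\mu^2\}.\tag{5}$$

Let $M$ and $J$ be the largest powers of two not exceeding $(K-1)/m$ and $\max\{1,q/\mu^3\}$, respectively. Then $\log(MJ)=(1-o(1))\mu$. Set $\lambda=1-1/(MJ)$ and $\Lambda=\lceil3q/2\rceil$.

#### 1) Digits

A *digit of index $i$* is a number $\pm2^ea\lambda^i$ with integers $e$, $M<a\le2M$, and $1\le i\le J$.

Given $x\ne0$, write $|x|=2^ey$ with $M<y\le2M$, and put $a=\lceil y\rceil$. Then

$$a\lambda^J\le \frac{aM}{M+1}\le a-1<y\le a.$$

Hence some $i\in[J]$ satisfies $\lambda y\le a\lambda^i<y$. Subtracting this digit preserves the sign of $x$ and shrinks $|x|$ by a factor of at least $MJ$. We repeat until the remainder is at most $2^{-b}$.

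For $|x|\le2^{\sqrt q}$, this produces at most

$$n=\left\lceil\frac{b+\sqrt q}{\log(MJ)}\right\rceil=(1+o(1))\frac q\mu\tag{6}$$

digits. Their magnitudes sum to at most $|x|$, and their exponents satisfy $|e|\le q+O(\sqrt q)$.

#### 2) Row updates

A *row update* performs $c_k\leftarrow c_k+x_kc_p$ for all $k\ne p$. Each $x_k$ is given as a sum of at most $\nu$ digits from one such expansion.

Choose $m$ disjoint sets of $M$ columns, none containing column $p$. There are $m$ phases. In each phase, one set serves as *helpers*, labeled $a=M+1,\dots,2M$. All other columns except $p$ are *active*.

Every column $k\ne p$ is active in at least $m-1$ phases. We assign at most $\nu'=\lceil\nu/(m-1)\rceil$ of its digits to each of them. A phase runs as follows.

1. Add $2^\Lambda a\,c_p$ to helper $a$, for all $a$ in parallel.
2. Multiply each active column $J$ times by $\prod_i(1+(MJ)^{-2^i})$, using Lemma 1(a). The product runs over the $i\ge0$ with $(MJ)^{-2^i}>2^{-\Lambda}$.
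3. Give each active column its own counter $i=J$. Repeat the following cycle until all counters are zero.
   - In each of $m$ steps, every active column takes an unused digit $\pm2^ea\lambda^i$ of its current index, if it has one. It adds $\pm2^{e-\Lambda}$ times helper $a$ to itself.
   - In nine further steps, every active column with $i\ge1$ and no remaining digit of index $i$ is multiplied by $\lambda$. Its counter then decreases by one.
4. Subtract $2^\Lambda a\,c_p$ from helper $a$, for all $a$.

The factor $2^\Lambda$ makes the original contents of the helpers negligible while the table is in use.

#### 3) Single shears

For a single shear $c_k\leftarrow c_k+xc_p$, split the digits of $x$ into $m$ groups of at most $\lceil n/m\rceil$. Call their sums $x^{(1)},\dots,x^{(m)}$. Pick distinct columns $k_1,\dots,k_m$ outside $\{p,k\}$.

1. Subtract $\sum_tc_{k_t}$ from $c_k$.
2. Add $x^{(t)}c_p$ to $c_{k_t}$ for all $t$ by a row update.
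3. Add $\sum_tc_{k_t}$ to $c_k$.
4. Subtract $x^{(t)}c_p$ from $c_{k_t}$ for all $t$ by a row update.

Four shears scale a pair of columns, because

$$\begin{bmatrix}v&0\\0&1/v\end{bmatrix}=
\begin{bmatrix}1&v-1\\0&1\end{bmatrix}
\begin{bmatrix}1&0\\1&1\end{bmatrix}
\begin{bmatrix}1&1/v-1\\0&1\end{bmatrix}
\begin{bmatrix}1&0\\-v&1\end{bmatrix}.\tag{7}$$

#### 4) Assembly

The next lemma is proved in the appendix.

**Lemma 2:** Let $N\le K$ and $K\ge2$, and let the entries of $\mathbf T$ be at most $K$ in magnitude. After a permutation of its rows, $\mathbf T=\mathbf B_0\mathbf S_N\cdots\mathbf S_1$, where $\mathbf S_p$ differs from the identity only in row $p$. Moreover, $\|\mathbf S_j\cdots\mathbf S_i\|\le K^{O(1)}$ for all $i\le j$.

Let $N<K$. The permutation costs one step. Let $d_p$ be entry $(p,p)$ of $\mathbf S_p$, replaced by $2^{-b}$ if its magnitude is smaller than that.

Set $\gamma_0=1$. Choose $\gamma_p\in[1,2)$ recursively so that $d_p=\pm2^{e_p}v_p$ with an integer $e_p$ and $v_p=\gamma_{p-1}/\gamma_p$. Put

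$$\boldsymbol\Gamma_p=\operatorname{diag}(1,\dots,1,\gamma_p),\qquad \mathbf S_p'=\boldsymbol\Gamma_p\mathbf S_p\boldsymbol\Gamma_{p-1}^{-1}.$$

Since $\mathbf B_0\boldsymbol\Gamma_N=\mathbf B_0$, we have $\mathbf T=\mathbf B_0\mathbf S_N'\cdots\mathbf S_1'$.

Up to error $2^{1-b}$, the factor $\mathbf S'_p$ is a row update with coefficients of magnitude at most $K^{O(1)}$, followed by scaling column $p$ by $d_p$ and column $K$ by $1/v_p$. We expand the coefficients into digits and perform the row update. The scaling is done by (7) and one further step for $\pm2^{e_p}$.

## V. Performance Analysis

We use one perturbation bound throughout. Suppose that all products of consecutive matrices among $\mathbf F_1,\dots,\mathbf F_t$, including the empty product, have norm at most $\kappa$. If $\|\hat{\mathbf F}_i-\mathbf F_i\|\le\eta$ and $t\kappa\eta\le1$, then expanding the product gives

$$\Big\|\prod_i\hat{\mathbf F}_i-\prod_i\mathbf F_i\Big\|\le\kappa\big[(1+\kappa\eta)^t-1\big]\le2t\kappa^2\eta.\tag{8}$$

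### A. Fixed Size

**Theorem 1:** Fix $\mathbf T\in\mathbb R^{N\times K}$ of rank $N<K$. As $q\to\infty$,

$$L_{2q}(\mathbf T,q)\le(1+o(1))\frac{Nq}{\log q}.$$

*Proof:* We analyze the algorithm of Section IV-B for large $q$. Constants may depend on $\mathbf T$. Note that $\beta=q^{1-o(1)}$ and that $\beta^{-\ell}$ decays faster than any power of $q$.

*Effect of one slot.* Suppose that the magnitudes of all inserted values sum to at most $2q^6\sigma_0$. Then each of the $O(q)$ brackets in (3) is within $q^{O(1)}\sigma_0$ of the identity.

Consider a slot of type $(p,g,k)$. By (8), the product to the left of its factor is within $q^{O(1)}\sigma_0$ of $\mathbf B_0\mathbf G_{p,g}$. The product to the right, multiplied by $\mathbf A^{-1}$, is equally close to $\mathbf G_{p,g}^{-1}$.

The code is affine in each slot. Inserting $x$ therefore decreases $\boldsymbol\Delta$ by $x$ times the matrix (2), up to an error of at most $|x|q^{O(1)}\sigma_0$.

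*Error.* We claim that the entries of $\boldsymbol\Delta$ are at most $\sigma_r$ in magnitude after $r$ rounds. For $r=0$, they are at most $q^{O(1)}\beta^{-3\ell}\le\sigma_0$.

In round $r$, we have

$$|w_p|\le(2q^3/\beta+qg_0^3)\,\sigma_r.$$

Thus $|\Delta_{pK}+w_p|\le\beta^4\sigma_r$, and all scales are admissible. The magnitudes inserted in this round sum to at most $NK(1+q)\beta^4\sigma_r\le q^6\sigma_r$. The supposition above therefore holds throughout.

By (2) and (4), the ideal effects of the round reproduce each entry of $\boldsymbol\Delta$ within $\beta^{4-\ell}\sigma_r$. The new residual has entries of magnitude at most

$$\beta^{4-\ell}\sigma_r+q^{O(1)}\sigma_0\sigma_r\le\beta^{5-\ell}\sigma_r=\sigma_{r+1}.$$

This proves the claim. Since $\sigma_\rho\le\sigma_02^{-q}$ and $\mathbf T-\hat{\mathbf T}=\boldsymbol\Delta\mathbf A$, the code satisfies (1). All inserted magnitudes lie between $2^{-q}\beta^{-3\ell}$ and $1$, so shift range $2q$ suffices.

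*Supply of slots.* Slots of gain $g_0$ cannot run out, because $d<2^h$. Fix a type with integer gain, and let $Y_r\in[0,\ell]$ count its requests in round $r$. No requests are made after a failure.

Given everything preceding the relevant dither, $Y_r$ has mean at most $\ell/H$. With $\epsilon=1/h$, convexity bounds the conditional mean of $(1+\epsilon)^{Y_r/\ell}$ by $1+\epsilon/H$. Markov's inequality and $\rho/H\ge h^4$ give

$$\Pr\Big[\sum_rY_r>(1+\epsilon)\frac{\ell\rho}H\Big]\le\exp\Big(-\frac{\epsilon^2\rho}{3H}\Big)\le\exp(-h^2/3).$$

There are $O(q)$ types, so the failure probability tends to zero.

*Depth.* The approximations from Lemma 1 take $O(Hh^3)=O(q/h^4)$ steps in total. The slots take

$$N\sum_gs_g=(1+o(1))N\ell\rho=(1+o(1))\frac{Nq}{\log q}$$

steps. ∎

The positions of the slots do not depend on $\mathbf T$. Apart from the $O(\log^3q)$ factors of $\hat{\mathbf A}$, one wiring pattern serves all targets.

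### B. Growing Size

**Theorem 2:** Let $K\to\infty$ and $\log K=o(\sqrt q)$. Uniformly over $N<K$ and $\mathbf T\in[-K,K]^{N\times K}$,

$$L_{3q}(\mathbf T,q)\le(1+o(1))\frac{Nq}{\log(Kq)}.$$

For $N=K$, the bound holds with an additional term $O(q)$.

*Proof:* We analyze the algorithm of Section IV-C. All its exponents are at most $5q/2+O(\sqrt q)$ in magnitude.

*Error of a row update.* The product in item 2 of a phase telescopes to $(1-\theta)/\lambda$ with $0<\theta\le2^{-\Lambda}$. Item 3 multiplies the initial content of an active column by $\lambda^J$. That content is thus restored up to relative error $J2^{-\Lambda}$.

A term added at counter value $i$ is subsequently multiplied by $\lambda$ exactly $i$ times. It contributes

$$\pm2^ea\lambda^ic_p\ \pm\ 2^{e-\Lambda}\lambda^ic',$$

where $c'$ is the content of the helper before the phase. The first part is the desired digit times $c_p$. In each column, the coefficients of the second parts have total magnitude at most $2^{\sqrt q-\Lambda}$.

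Column $p$ and the helpers are restored exactly. By (8), the $m$ phases realize the row update within $2^{-\Lambda+O(\sqrt q)}$.

*Depth of a row update.* A column with $n_i$ digits of index $i$ spends at most $1+n_i/m$ cycles on that index. A phase therefore has at most $J+\nu'/m$ cycles. Items 1, 2, and 4 take $O(\log K+J\log q)$ steps. The total is

$$m\big[(J+\nu'/m)(m+9)+O(\log K+J\log q)\big]=(1+o(1))\nu+O(mJ\mu).$$

By (5),

$$mJ\mu\le m\mu+\frac{mq}{\mu^2}\le\sqrt q+\frac q{\mu^{3/2}}=o(q/\mu).$$

By (6), a row update with $\nu=n$ takes $(1+o(1))q/\mu$ steps.

*Single shears.* A single shear uses $2m$ steps and two row updates with $\nu=\lceil n/m\rceil$. Hence it takes $o(q/\mu)$ steps. Its error is $O(2^{-b})$, including the truncation of the digit expansion.

*Total.* The coefficients in (7) are bounded, since $v_p\in[1/2,2]$. Each $\mathbf S'_p$ is therefore realized within $K^{O(1)}2^{-b}$ by $(1+o(1))q/\mu$ steps.

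By Lemma 2, consecutive products of the $\mathbf S'_p$ have norm at most $K^{O(1)}$. By (8), the total error is at most $K^{O(1)}2^{-b}$. This is below $2^{-q}$ because $\log K=o(\sqrt q)$.

For $N=K$, treat $p<K$ as before and set $\boldsymbol\Gamma_K=\mathbf I$. The remaining factor is a row update followed by scaling one column by $d_K/\gamma_{K-1}$. Lemma 1(b) performs this scaling in $O(q)$ steps. ∎

### C. Lower Bound

**Theorem 3:** Let the entries of $\mathbf T$ be IID with density at most $f$. For all $N\le K$ and all positive integers $q,L,E$,

$$\Pr[L_E(\mathbf T,q)\le L]\le(41KE)^{K(L+1)}\big(f\sqrt{2\pi\mathrm e}\;2^{-q}\big)^{NK}.\tag{9}$$

*Proof:* Pad the code with identities to length $L$. We normalize $\mathbf W_1,\dots,\mathbf W_{L-1}$ in this order without changing the product. When $\mathbf W_i$ is reached, its exponents lie in $[-2E,E]$.

Multiply each nonzero column by some $\pm2^a$ with $0\le a\le E$, so that its first nonzero entry becomes $2^{-E}$, $1$, or $2^E$. Then sort the columns in a fixed order. Compensate by scaling and permuting the rows of $\mathbf W_{i+1}$. This moves its exponents from $[-E,E]$ into $[-2E,E]$, as required.

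A normalized column takes at most

$$V=1+3K+3K(K-1)(4E+1)$$

values, and $V+K-1\le15K^2E$. The number of normalized matrices is thus at most

$$\binom{V+K-1}{K}\le(15\mathrm eKE)^K\le(41KE)^K.$$

The last matrix takes at most $(1+2K(3E+1))^{2K}\le(41KE)^{2K}$ values. Hence there are at most $(41KE)^{K(L+1)}$ products.

Each product serves a Frobenius ball of radius $\sqrt{NK}\,2^{-q}$. This ball has volume at most $(\sqrt{2\pi\mathrm e}\,2^{-q})^{NK}$. The union bound gives (9). ∎

### D. Square Matrices

Both algorithms rely on $\mathbf B_0$ discarding the last row of the product. For a square target no row is discarded, and the determinant becomes an obstacle.

**Theorem 4:** Fix $N=K\ge2$. For almost every $\mathbf T$ and all sufficiently large $q$,

$$\frac{2q}{5K}<L_\infty(\mathbf T,q)\le L_{2q}(\mathbf T,q)=O(q).$$

*Proof:* The upper bound follows from Lemma 1.

Consider a nonsingular wiring matrix. Permuting its columns and scaling them by signed powers of two turns it into $\mathbf I+\mathbf X$, where $\mathbf X$ has zero diagonal and at most one nonzero entry per column.

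The cycles in the directed graph of $\mathbf X$ are disjoint and have length at least two. The determinant of $\mathbf I+\mathbf X$ has one factor $1\pm2^e$ per cycle. Hence the determinant of the wiring matrix is a signed power of two times at most $K/2$ factors $1\pm2^{-e}$ with $e\ge1$.

Let $\mathbf T$ be nonsingular, and suppose that a product $\hat{\mathbf T}$ of $L\le2q/(5K)$ wiring matrices satisfies (1). For large $q$, this product is nonsingular, and

$$\log|\det\hat{\mathbf T}|=\log|\det\mathbf T|+O(2^{-q}).$$

Its determinant contains at most $q/5$ factors $1\pm2^{-e}$. Deleting those with $e>q$ changes the logarithm by at most $3\cdot2^{-q}$ each.

The remaining factors commute and come in $2q$ types. With $H_2$ denoting the binary entropy function, the number of their possible products is at most

$$\binom{2q+\lfloor q/5\rfloor}{\lfloor q/5\rfloor}\le2^{2.2\,qH_2(1/11)}\le2^{0.97q}.$$

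Thus, for large $q$, the value $\log|\det\mathbf T|$ modulo one lies within $q2^{-q}$ of a set of at most $2^{0.97q}$ points that does not depend on $\mathbf T$.

The measures of these neighborhoods are summable in $q$. By the Borel–Cantelli lemma, only a null set of values lies in infinitely many of them. The corresponding matrices form a null set by Fubini's theorem, because $\det\mathbf T$ is affine in $T_{11}$ with almost everywhere nonzero slope. ∎

By Theorem 1, appending a single zero column to such a matrix reduces its depth from $\Theta(q)$ to $O(q/\log q)$.

### E. Computational Cost

**Corollary 1:** Let the entries of $\mathbf T$ be IID standard Gaussian or uniform on $[0,1)$. Let $q\to\infty$ with $N<K$, $\log K=o(\sqrt q)$, and $3q\le E\le q\,(Kq)^{o(1)}$. Then, in probability,

$$\frac{L_E(\mathbf T,q)}N=(1+o(1))\frac q{\log K+\log q}.\tag{10}$$

The same holds for $N=K$ if, in addition, $K/\log q\to\infty$.

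*Proof:* We have $\log(41KE)=(1+o(1))\log(Kq)=o(q)$. For fixed $\epsilon>0$ and $L=\lfloor(1-\epsilon)Nq/\log(Kq)\rfloor$, the right side of (9) is $2^{-(\epsilon-o(1))NKq}$. This gives the lower bound.

For the upper bound, it suffices to consider subsequences on which $(N,K)$ is constant or $K\to\infty$. In the first case, Theorem 1 applies almost surely. In the second, all entries lie in $[-K,K]$ with probability tending to one, and Theorem 2 applies. For $N=K$, its additional term is negligible when $K/\log q\to\infty$. ∎

**Corollary 2:** Fix $N<K$. For almost every $\mathbf T$, the least distortion attainable with $L$ factors of shift range $\lceil L\log^2L\rceil$ is

$$L^{-(2+o(1))L/N}.$$

*Proof:* Theorem 1 attains $q=\lfloor(1-\epsilon)(L\log L)/N\rfloor$ for all large $L$. For Gaussian targets and $q=\lceil(1+\epsilon)(L\log L)/N\rceil$, the probabilities (9) are summable in $L$. Apply the Borel–Cantelli lemma and let $\epsilon$ tend to zero along a sequence. ∎

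This does not contradict the exponential lower bound in [1], which concerns greedy wiring with a Gaussian codebook. It shows that this bound does not extend to the architecture itself.

Theorem 3 also applies at low accuracy. Fix $q$ and the code rate $R=(\log K)/N$, and let $K\to\infty$ with $E=K^{o(1)}$. For Gaussian targets, $\log(f\sqrt{2\pi\mathrm e})<0.73$. With probability tending to one,

$$\frac{L_E(\mathbf T,q)}N\ge\frac{q-0.73-R}{\log K}.$$

The empirical formula of [1] differs from this bound only by a constant in the numerator.

**Example 1:** For a $15\times4096$ Gaussian target at 16-bit accuracy, [1, Table I] reports 1.533 additions per entry, that is, 23 factors. Take $q=15$ and $E=32$ in (9). The probability that eight factors suffice is below $2^{-50000}$. Within this architecture and shift range, no algorithm improves that depth by more than a factor of $23/9$, except on a negligible set of targets.

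## VI. Conclusions & Outlook

At high accuracy, with $N<K$ and shifts of order $q$, each adder of an optimal code conveys about $\log K+\log q$ bits. The first term comes from choosing an operand, and the second from choosing the layer in which a digit is added. A single extra column is enough to obtain both. Without it, the determinant restricts almost every matrix of fixed size to exponential decay.

Two questions remain open here. For $N<K$, our lower bound needs a limit on the shifts, and we do not know whether far larger shifts can beat (10). For $q=O(\log^2K)$, the lower bound still holds, but our constructions do not apply. Whether the aspect ratio matters at fixed accuracy is therefore not settled by this work.

## Appendix

### Elementary Operations

We prove Lemma 1. For (a), use

$$\begin{bmatrix}1&0\\-y&1\end{bmatrix}
\begin{bmatrix}1&1\\y&1\end{bmatrix}
\begin{bmatrix}1&-1\\0&1\end{bmatrix}=
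\begin{bmatrix}1&0\\0&1-y\end{bmatrix},\qquad y=\pm2^{-e}.$$

Applied to disjoint pairs, these three steps scale up to $\lfloor K/2\rfloor$ columns and restore their partners. Three such passes reach all columns.

For (b), one step accounts for the sign and a power of two. This leaves a factor $r\in[1,2)$. For $e=1,\dots,b$, if $r\ge1+2^{-e}$, apply the factor $1+2^{-e}$ and divide $r$ by it. Since $1+2^{1-e}<(1+2^{-e})^2$, induction gives $1\le r<1+2^{-e}$ after stage $e$.

For (c), spend one step on each nonzero binary digit of $|x|$ down to position $-b$.

### Factorization into Row Updates

We prove Lemma 2. The choice of the row order follows [12].

Write the first $N$ columns of $\mathbf T$ as an orthogonal matrix $\mathbf Q$ times an upper triangular matrix. By the Cauchy–Binet formula, $P_p(I)=\det(\mathbf Q_{I,[p]})^2$ is a probability distribution on the $p$-element subsets of $[N]$. It is the determinantal measure of the span of the first $p$ columns of $\mathbf Q$.

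Lyons [13, Theorem 6.2] proved that the determinantal measure of a subspace is stochastically dominated by that of any subspace containing it. By Strassen's theorem [14], stochastic domination yields a coupling by inclusion. Joining these couplings gives a random chain $I_1\subset\dots\subset I_N$ in which $I_p$ has distribution $P_p$.

Cramer's rule and the Cauchy–Binet formula give

$$\mathsf E\,\|\mathbf Q_{I_p,[p]}^{-1}\|_{\rm F}^2\le\sum_{|I|=p}\ \sum_{i\in I}\ \sum_{j\in[p]}\det(\mathbf Q_{I\setminus\{i\},[p]\setminus\{j\}})^2=p(N-p+1).$$

The sum over $p$ is at most $N^3$. For some chain, all these inverses therefore have Frobenius norm at most $N^{3/2}$. Order the rows so that $I_p=[p]$, and write $\mathbf Q_p=\mathbf Q_{[p],[p]}$.

Let $\mathbf F$ be the unit lower triangular factor in the LU decomposition of $\mathbf Q$. Its column $p$ is the last column of $\mathbf Q_{[N],[p]}\mathbf Q_p^{-1}$. Row $p$ of $\mathbf F^{-1}$ is

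$$\big(-\mathbf Q_{\{p\},[p-1]}\mathbf Q_{p-1}^{-1},\ 1,\ 0,\dots,0\big).$$

Thus the entries of both $\mathbf F$ and $\mathbf F^{-1}$ are at most $N^{3/2}$ in magnitude.

The matrix $\mathbf U=\mathbf F^{-1}\mathbf T$ vanishes below the diagonal, and $\mathbf C=\mathbf I-\mathbf F^{-1}$ is strictly lower triangular. Both have entries of magnitude at most $K^{O(1)}$, and $\mathbf T=\mathbf C\mathbf T+\mathbf U$. Let row $p$ of $\mathbf S_p$ be

$$(C_{p1},\dots,C_{p,p-1},\ U_{pp},\dots,U_{pK}).$$

By induction, the first $p$ rows of $\mathbf S_p\cdots\mathbf S_1$ are those of $\mathbf T$, and the others are those of the identity. This proves the factorization.

Finally, let $\mathcal J=\{i,\dots,j\}$. The product $\mathbf S_j\cdots\mathbf S_i$ differs from the identity only in the rows indexed by $\mathcal J$. These rows form a matrix $\mathbf Y$ with

$$\mathbf Y=\mathbf C_{\mathcal J,\mathcal J}\mathbf Y+\mathbf Z,$$

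where every nonzero entry of $\mathbf Z$ is an entry of $\mathbf C$ or $\mathbf U$. Since $\mathbf F$ is triangular and $\mathcal J$ is an interval, $(\mathbf I-\mathbf C_{\mathcal J,\mathcal J})^{-1}=\mathbf F_{\mathcal J,\mathcal J}$. Hence $\mathbf Y=\mathbf F_{\mathcal J,\mathcal J}\mathbf Z$ has norm at most $K^{O(1)}$.
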